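# Security Games with Surveillance Cost and Self-Consistent Attacker Priors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In optimal stopping security games, an attacker holds a prior over the defender's mixed strategy, pays λ per observed deployment, and decides when to attack. The defender then optimizes against him, which generally makes his prior wrong. We ask whether surveillance survives when the prior must be correct. With two targets and one resource it does not: for every λ > 0, no equilibrium, however the players randomize, contains a single observation, and commitment is worthless. A third target can reverse this. In an explicit game, we add a target that the attacker cannot distinguish from an existing one and that is worse for the defender. Her best equilibrium utility then rises from the Nash value to the Stackelberg value as λ → 0. Finally, we let her strategy be drawn from a full-support distribution with probability ε. In every security game satisfying a standard regularity condition, all equilibria approach the Stackelberg value as ε/λ → ∞ with ε ≤ 1/2, whereas an equilibrium without surveillance exists when ε/λ is small.

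**Keywords:** Game Theory, Security, Optimal Stopping, Value of Commitment

## 1. INTRODUCTION

The usual justification for the Stackelberg model of security is that attackers watch before they strike. An, Brown, Vorobeychik and Tambe [1] made this process explicit in their OPTS model. The attacker starts from a Dirichlet prior, buys observations one at a time, and stops optimally. The defender knows his prior and chooses the mixed strategy that does best against his stopping rule.

An attacker who knows the defender's payoffs can repeat her computation, and he would then revise his prior. It is therefore natural to look for a prior that is *self-consistent*, meaning that it is concentrated on the defender's optimal strategies against an attacker who holds it. A point mass gives him no reason to observe, but the defender may have several optimal strategies and randomize among them. Can this sustain surveillance, and with it the value of commitment?

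Earlier work on limited surveillance does not address this question. It fixes the number of observations together with the attacker's prior or estimator [2, 4, 12], or it makes observability exogenous [9]. Gonçalves [8] studies costly sequential sampling in games, also from exogenous priors.

The closest results concern Bagwell's paradox [3], that slight noise in observing a leader can destroy the value of her commitment. With finitely many commitments, mixed equilibria recover that value under small noise [15] or a small observation cost [16]. Morgan and Várdy [10, 11] show that it can vanish in all equilibria when commitments form a continuum. Their follower buys one perfect observation, and their arguments use concavity of the leader's payoff. Pelosse [13] recovers the value in a contest where the follower chooses the precision of a signal. In OPTS the defender's payoff depends on an adaptive test, which in turn depends on her own randomization. This payoff need not be concave, and we show that both outcomes occur.

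We make three contributions.

1. With two targets and one resource, no self-consistent prior leads to surveillance, at any positive cost (Theorem 6). The main tool expresses the derivative of the attack probability as a nonnegative combination of the likelihoods of the states where the attacker continues.
2. In an explicit game with three targets, two schedules and an exact tie in the attacker's payoffs, self-consistent surveillance recovers the Stackelberg value as λ → 0 (Theorem 9).
3. For any number of targets and resources, under a regularity condition, exogenous uncertainty of weight ε ≫ λ forces the Stackelberg value in all equilibria. This order is sharp whenever that value exceeds all Nash utilities (Theorem 12).

## 2. STACKELBERG SECURITY GAMES

The defender has a finite set $\mathcal A$ of pure strategies, each covering some targets. A mixed strategy $\mathbf x$ covers target $i$ with probability $c_i(\mathbf x)$. An attack on $i$ gives the defender and the attacker

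$$d_i(\mathbf x)=c_iR_i^d+(1-c_i)P_i^d,\qquad u_i(\mathbf x)=c_iP_i^a+(1-c_i)R_i^a .$$

Throughout we assume $R_i^d>P_i^d$ and $R_i^a>P_i^a$. Let $M=\max_iR_i^a-\min_iP_i^a$. The value of a strong Stackelberg equilibrium (SSE) is

$$U^{\rm SSE}=\max\{d_i(\mathbf x): i\in\arg\max_j u_j(\mathbf x)\}.$$

*Nash equilibrium* will always refer to the simultaneous game without observations.

## 3. SELF-CONSISTENT PRIORS

The defender privately draws $\mathbf x$ from a distribution $\mu$ and keeps it. Deployments are i.i.d. from $\mathbf x$. After each history, including the empty one, the attacker either attacks a target or pays $\lambda>0$ to see another deployment.

His policy $\pi$ may be randomized and history dependent. We require only that it eventually attack, almost surely, under every $\mathbf x$. Let $\tau$ be the number of observations and $p_i(\mathbf x)$ the probability that $i$ is attacked. The defender's utility from $\mathbf x$ is

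$$F(\mathbf x)=\sum_i p_i(\mathbf x)d_i(\mathbf x).$$

**DEFINITION 1.** *The pair $(\mu,\pi)$ is an equilibrium, and $\mu$ is self-consistent, if $\pi$ maximizes*

$$\int\Big(\sum_i p_i(\mathbf x)u_i(\mathbf x)-\lambda\,\mathbb E_{\mathbf x}\tau\Big)d\mu(\mathbf x)$$

*and $\mu$-almost every $\mathbf x$ maximizes $F$. The equilibrium has surveillance if $\Pr(\tau>0)>0$.*

Without surveillance $F$ is linear, so the mean of $\mu$ and the attack distribution form a Nash equilibrium. Conversely, every Nash equilibrium gives an equilibrium in which $\mu$ is a point mass.

## 4. ATTACKER'S DECISION PROBLEM WITH TWO TARGETS

In this section and the next, one resource covers target 1 with probability $x\in[0,1]$ and target 2 otherwise. An observation is the symbol 1 or 2. An observation vector $\mathbf o=(o_1,o_2)$ counts these symbols and has likelihood $\ell_{\mathbf o}(x)=x^{o_1}(1-x)^{o_2}$.

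Subtracting $u_1(x)$ from the attacker's utility does not change his preferences. So let target 1 pay him 0 and let target 2 pay $g=u_2-u_1$, an affine function with slope $\kappa>0$. For a belief $\nu$ with mean $\bar\nu$, write $\nu^1,\nu^2$ for its two updates. The value function satisfies

$$V(\nu)=\max\{0,\ g(\bar\nu),\ -\lambda+\bar\nu V(\nu^1)+(1-\bar\nu)V(\nu^2)\},\tag{1}$$

with terms of probability zero omitted. By truncation, $V$ is the limit of the finite-horizon values. An optimal policy uses only actions attaining (1) at histories of positive probability.

Fix any prior $\mu$ and any optimal policy. Continuing is never optimal at a point mass, so both symbols have positive predictive probability whenever he continues. Hence every history that the policy can reach under some $x$ has positive probability under $\mu$. Let $p_h(x)$ be the probability of attacking target 1 starting from such a history $h$, and put $p=p_\emptyset$. Let $\mathcal C$ be the set of observation vectors of reachable histories at which he continues with positive probability.

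For a general prior the horizon need not be finite, so we begin with a tail bound.

**LEMMA 2.** *There is an integer $W$, depending only on $\lambda$ and the payoffs, such that the attacker never continues both before and after a run of $W$ identical observations. From any reachable history and under any $x$, he makes more than $kW$ further observations with probability at most $(1-2^{-W})^k$. The functions $p_h$ are analytic and uniformly bounded on a common complex neighborhood of $[0,1]$.*

PROOF. Suppose continuing is optimal at $\nu$. Then $\int g^+d\nu-\lambda\ge\max\{0,\int g\,d\nu\}$, so $\int g^+d\nu\ge\lambda$ and $\int g^-d\nu\ge\lambda$. The sets $\{g\ge\lambda/2\}$ and $\{g\le-\lambda/2\}$ therefore each have mass at least $\eta=\lambda/(2\max|g|)$, and the ratio of their masses lies in $[\eta,1/\eta]$.

These sets are at distance at least $\lambda/\kappa$. Thus each symbol 1 multiplies the ratio by at least $1+\lambda/\kappa$, and each symbol 2 divides it by at least that factor. This gives $W$. A block of $W$ observations is constant with probability at least $2^{-W}$, which gives the tail bound.

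Write $p_h$ as a sum over terminal histories. At a complex $z$, let $s=|z|+|1-z|$. The absolute values of the terms of length $t$ sum to at most $s^t$ times the probability of stopping after $t$ steps under $x=|z|/s$. By the tail bound, the series converges uniformly in $h$ and $z$ on $\{s<s_0\}$ for some $s_0>1$. □

Next we compare beliefs. If $\nu,\nu'$ have densities $\phi,\psi$ with respect to $\mu$, write $\nu\preceq\nu'$ when $\phi(x)\psi(x')\ge\phi(x')\psi(x)$ for all $x<x'$ in the support of $\mu$. Write $\nu\prec\nu'$ if also $\nu\ne\nu'$. In that case

$$\bar\nu'-\bar\nu=\iint_{x<x'}(x'-x)\big(\phi(x)\psi(x')-\phi(x')\psi(x)\big)\,d\mu\,d\mu>0 .$$

If $\nu$ is not a point mass, then $\nu^2\prec\nu$, $\nu\prec\nu^1$ and $\nu^2\prec\nu^1$.

Monotonicity of Bayes sequential tests is classical [5]. We need a strict form that covers all ways of breaking ties.

**LEMMA 3.** *Let $\nu\prec\nu'$. If attacking 1 is optimal at $\nu'$, it is the only optimal action at $\nu$. If attacking 2 is optimal at $\nu$, it is the only optimal action at $\nu'$.*

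PROOF. Whenever $\nu\preceq\nu'$, couple the next observations under the two beliefs to be $(1,1)$, $(2,1)$ or $(2,2)$, with probabilities $\bar\nu$, $\bar\nu'-\bar\nu$ and $1-\bar\nu'$. Each case preserves $\preceq$. Induction on the horizon in (1) shows that $V$ is nondecreasing in this order.

Now suppose $V(\nu')=0$. Then $V(\nu)=0$ and $g(\bar\nu)<g(\bar\nu')\le0$, so attacking 2 is not optimal at $\nu$. Also $V(\nu^2)=0$, because $\nu^2\preceq\nu'$. If continuing were optimal at $\nu$, we would have $\bar\nu V(\nu^1)=\lambda$. Continuing at $\nu'$ would then yield at least $-\lambda+\bar\nu'V(\nu^1)>0$, a contradiction. Exchanging the targets gives the second statement. □

The function $p$ is a combination of likelihoods of states where the attacker stops. The key fact is that $-p'$ is a combination of likelihoods of states where he continues. The proof adapts the pivotal-coordinate idea of Russo's formula [14].

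**LEMMA 4.** *There are constants $w_{\mathbf o}\ge0$ such that $-p'(x)=\sum_{\mathbf o\in\mathcal C}w_{\mathbf o}\ell_{\mathbf o}(x)$ for all $x\in[0,1]$.*

PROOF. We have $p_h=\pi(\text{attack 1}\mid h)+\pi(\text{continue}\mid h)\,[xp_{h1}+(1-x)p_{h2}]$. Differentiate and iterate. By Lemma 2 and Cauchy's estimate the derivatives $p_h'$ are uniformly bounded, so the remainder vanishes and

$$-p'(x)=\sum_h\Pr\nolimits_x(\text{reach }h\text{ and continue})\,\big(p_{h2}(x)-p_{h1}(x)\big).\tag{2}$$

Fix a history $h$ at which he continues with positive probability. Run two copies of the policy, a *low* copy from $h2$ and a *high* copy from $h1$. Give them independent coins and the same further observations $\omega$, until both have attacked. Call the observation vector of $h\omega$ the *base*. While active, the low copy holds the base plus one symbol 2, and the high copy holds the base plus one symbol 1. Therefore:

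(∗) If the low copy continues and reads a 2, the new base is the vector at which it has just continued. The same holds if the high copy continues and reads a 1.

The base starts in $\mathcal C$, and by (∗) it stays there up to and including the moment of the first attack. Its posterior is then not a point mass, so at that moment the low belief is strictly below the high belief. By Lemma 3, if the low copy attacks 2 at that moment, so does the high copy. If the high copy attacks 1, so does the low copy. The outcome "low attacks 2 and high attacks 1" is thus impossible, and

$$p_{h2}(x)-p_{h1}(x)=\Pr\nolimits_x(\text{low attacks 1 and high attacks 2}).$$

On this event the final base also lies in $\mathcal C$. This is clear if $\omega$ is empty. Otherwise some copy continues, reads the last symbol of $\omega$, and attacks. If it is the low copy, that symbol is a 2: a 1 would strictly raise its belief, and by Lemma 3 it could not have continued just before. If it is the high copy, the symbol is likewise a 1. In both cases (∗) applies.

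Each pair $(h,\omega)$ therefore contributes to (2) a nonnegative constant times the likelihood of a vector in $\mathcal C$. Collecting terms proves the lemma. □

## 5. EQUILIBRIA WITH TWO TARGETS

We first record what the defender's optimality requires of $p$.

**LEMMA 5.** *Consider an equilibrium with surveillance. After possibly exchanging the targets, there are $q,\gamma>0$ and $x_0<\min\operatorname{supp}\mu$ such that*

$$\hat p(x)=q+\frac{\gamma}{x-x_0}$$

*satisfies $p\le\hat p$ on $I=[0,1]\cap(x_0,\infty)$, with equality on $\operatorname{supp}\mu$.*

PROOF. Surveillance implies that $\mu$ is not a point mass. It also implies that $p$ is not constant, since a constant attack probability can be implemented for free. By Lemmas 2 and 4, $p$ is strictly decreasing.

Let $D_i=R_i^d-P_i^d$ and $q=D_2/(D_1+D_2)$, and let $x_0\in\mathbb R$ solve $d_1(x_0)=d_2(x_0)$. Then

$$F(x)=d_1(x_0)+(D_1+D_2)G(x),\qquad G(x)=(x-x_0)(p(x)-q).$$

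Every support point attains $\gamma=\max_{[0,1]}G$.

Suppose $\gamma\le0$. Then $G=-|x-x_0|\,|p-q|$, with $p\ge q$ to the left of $x_0$ and $p\le q$ to the right. So $G$ increases strictly up to $x_0$ and decreases strictly after it. It then has a unique maximizer on $[0,1]$, a contradiction. Hence $\gamma>0$.

Since $p$ decreases, $G$ cannot be positive on both sides of $x_0$. Exchanging the targets exchanges the two sides, so we may assume that the support lies to the right. Dividing $G\le\gamma$ by $x-x_0$ completes the proof. □

The function $\hat p$ is strictly log-convex on $I$, because

$$\hat p\,\hat p''-(\hat p')^2=\frac{2q\gamma}{(x-x_0)^3}+\frac{\gamma^2}{(x-x_0)^4}>0 .$$

Every likelihood, on the other hand, is log-concave. Lemma 4 brings these two facts into conflict.

**THEOREM 6.** *In a security game with two targets and one resource, no equilibrium has surveillance, for any $\lambda>0$. The equilibrium utilities are exactly the Nash utilities.*

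PROOF. Suppose an equilibrium has surveillance, and take $\hat p$ from Lemma 5. For $\mathbf o\in\mathcal C$ let $k_{\mathbf o}=\ell_{\mathbf o}/\hat p$. This function is continuous on $I$ and strictly log-concave in its interior. So it increases strictly up to a mode and decreases strictly after it, where either part may be empty.

*Claim 1: No $k_{\mathbf o}$ with $\mathbf o\in\mathcal C$ is strictly decreasing on $\operatorname{supp}\mu$.*

Let $\nu^*$ be the law of $x$ conditional on target 1 being attacked. It is a mixture of beliefs at which $V=0$. Since $V$ is a nonnegative supremum of linear functionals, $V(\nu^*)=0$, so attacking 1 is optimal at $\nu^*$. The density of $\nu^*$ is proportional to $p$, which equals $\hat p$ on the support. If $k_{\mathbf o}$ were strictly decreasing there, the posterior at $\mathbf o$ would be $\prec\nu^*$. By Lemma 3 the attacker could not continue at $\mathbf o$.

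*Claim 2: There are $a<b$ in $I$ at which $p=\hat p$, such that $k_{\mathbf o}(a)\le k_{\mathbf o}(b)$ for all $\mathbf o\in\mathcal C$.*

If the support is finite, take its two smallest points. Were $k_{\mathbf o}(b)<k_{\mathbf o}(a)$, the mode would lie to the left of $b$. Then $k_{\mathbf o}$ would be strictly decreasing on the support, contrary to Claim 1.

If the support is infinite, analyticity gives $G\equiv\gamma$ on $[0,1]$. Hence $x_0<0$ and $p=\hat p$ on $[0,1]$. Take $a=0$. By Claim 1, each $k_{\mathbf o}$ increases on some interval starting at 0. Moreover $k_{\mathbf o}(0)=0$ unless $o_1=0$, and by Lemma 2 only finitely many vectors in $\mathcal C$ have $o_1=0$. Any sufficiently small $b>0$ therefore works.

Now $p\le\hat p$ on $[a,b]$, with equality at both ends. Thus $p'(a)\le\hat p'(a)$ and $p'(b)\ge\hat p'(b)$. Lemma 4 and Claim 2 give

$$\frac{-\hat p'(a)}{\hat p(a)}\le\frac{-p'(a)}{\hat p(a)}=\sum_{\mathcal C}w_{\mathbf o}k_{\mathbf o}(a)\le\sum_{\mathcal C}w_{\mathbf o}k_{\mathbf o}(b)=\frac{-p'(b)}{\hat p(b)}\le\frac{-\hat p'(b)}{\hat p(b)}.$$

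This contradicts the strict log-convexity of $\hat p$. The statement about utilities follows from Section 3. □

The proof uses only that $d_1$ and $u_2-u_1$ have positive slope and that $d_2$ has negative slope. It therefore applies to every $2\times2$ game without a pure Nash equilibrium, including the standard inspection game.

## 6. RESTORING COMMITMENT WITH A THIRD TARGET

Consider the following game. The defender covers the schedule $\{1,3\}$ with probability $x$ (symbol 1) and the schedule $\{2\}$ otherwise (symbol 2). Put $z=2x-1$.

| Target | $R^a$ | $P^a$ | $R^d$ | $P^d$ | $d_i$ |
|---|---|---|---|---|---|
| 1 | 1 | 0 | 1 | −1 | $z$ |
| 2 | 1 | 0 | −5 | −7 | $-6-z$ |
| 3 | 1 | 0 | −31 | −33 | $z-32$ |

With or without target 3, $U^{\rm SSE}=0$. Every Nash equilibrium has $z=0$ and attacks target 2 with probability 1/2, so it gives the defender at most −3. Without target 3, Theorem 6 shows that she gets exactly −3 in every equilibrium.

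Target 3 does not change the attacker's stopping problem. It does let him, at no cost to himself, punish a defender who has kept him undecided for a long time. We use this to give $F$ two maximizers.

Fix integers $N\ge K\ge2$ and a number $\zeta\in(0,1)$. Let $\theta=\ln\frac{1+\zeta}{1-\zeta}$. The prior $\mu$ is supported on $z=\pm\zeta$, with log-odds $-N\theta$ in favor of $+\zeta$. Let $Y=o_1-o_2$. The attacker's policy is as follows.

- Initially he observes with probability 1/4, and otherwise attacks 1.
- He continues while $0<Y<2N$. He attacks 2 at $Y=2N$ and attacks 1 at $Y=-1$.
- At $Y=0$ after $2k>0$ observations, he continues with probability 1/2. If he stops, he attacks 3 with probability $\alpha_k$ and 1 otherwise. We set $\alpha_k=0$ for $k<K$.

**LEMMA 7.** *For each $N$ there is a positive continuous function $\Lambda$ on $(0,1)$, with $\Lambda(\zeta)\to0$ as $\zeta\to0$, such that this policy is optimal for $\mu$ at cost $\lambda=\Lambda(\zeta)$, whatever the $\alpha_k$.*

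PROOF. Let $\sigma$ be the sign of $z$ and $m(s)=\tanh(s\theta/2)$. The posterior mean of $\sigma$ is $m(Y-N)$. Consider any policy with finite expected length, and let $S=|Y-N|$ at its stopping time. The best attack at that time yields $\frac12+\frac\zeta2m(S)$. Wald's identity gives

$$\zeta\,\mathbb E\tau=\mathbb E[\sigma Y]=\mathbb E[S\,m(S)]+N\,\mathbb E\sigma .$$

Up to a constant independent of the policy, his utility is therefore at most $\mathbb E\,\Phi(S)$, where

$$\Phi(s)=m(s)\Big(\frac\zeta2-\frac{\lambda s}\zeta\Big).$$

Equality holds if he always attacks a best target. Define

$$\Lambda(\zeta)=\frac{\zeta^2}2\cdot\frac{m(N+1)-m(N)}{(N+1)m(N+1)-Nm(N)},$$

so that $0<\Lambda(\zeta)<\zeta^2/(2N+2)$. At $\lambda=\Lambda(\zeta)$ we have $\Phi(N)=\Phi(N+1)>0$. On $s\ge0$, the function $\Phi$ is positive exactly on an interval, and it is log-concave there. Hence $N$ and $N+1$ maximize it over the nonnegative integers. Our policy stops only at these values of $S$ and attacks a best target. □

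**LEMMA 8.** *For each $K\ge2$ there is $N\ge K$ such that, for all sufficiently small $\zeta$, the $\alpha_k$ can be chosen to make $z=\pm\zeta$ the global maximizers of $F$.*

PROOF. Put $y=4x(1-x)=1-z^2$. A history of length $2k$ with $Y=0$ has likelihood $(y/4)^k$. So the probability of being at $Y=0$ at time $2k$ and continuing is $b_ky^k$, for constants $b_k$ that decay exponentially. Here $b_0=1/4$. For $k\ge1$, the probability of stopping there is also $b_ky^k$. The two-step path 1, 2 shows that $b_k\ge b_{k-1}/8$.

Let $B=\sum_{k\ge0}b_ky^k$. The attacker stops at $Y=0$ with probability $\frac34+(B-\frac14)$, and at $Y=-1$ with probability $B(1-z)/2$. Hence $p_2=\frac12\big(1-(3-z)B\big)$, and

$$F=z-2(3+z)p_2-32p_3=-3+(8+y)B-32\sum_{k\ge K}\alpha_kb_ky^k .$$

In particular, $F$ depends on $z$ only through $y$.

For $k\ge1$ let $e_k=8b_k+b_{k-1}$, so that $0<e_k\le16b_k$. Given $\beta\in(0,1]$, set $\alpha_k=(1+\beta)e_k/(32b_k)\le1$ for $k\ge K$. Then

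$$F=-1+\sum_{1\le k<K}e_ky^k-\beta\sum_{k\ge K}e_ky^k .$$

The function $y^{1-K}\,dF/dy$ is strictly decreasing on $(0,1]$. Thus $y_0=1-\zeta^2$ is the unique maximizer of $F$ if we take

$$\beta=\frac{\sum_{1\le k<K}ke_ky_0^k}{\sum_{k\ge K}ke_ky_0^k}.$$

It remains to ensure $\beta\le1$. Set $y_0=1$ for the moment. The numerator does not depend on $N\ge K$. For $1\le k<2N$, the coefficient $b_k$ is at least 1/8 of the probability that a simple symmetric walk starts upward and first returns to 0 at time $2k$. This return time has infinite mean, so the denominator tends to infinity with $N$. Fix $N$ for which the ratio is below 1. By continuity it stays below 1 for all small $\zeta$. □

**THEOREM 9.** *In this game, for every $\delta>0$ and all sufficiently small $\lambda>0$, there is an equilibrium in which the attacker observes with probability 1/4 and the defender gets at least $U^{\rm SSE}-\delta$.*

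PROOF. Choose $K\ge2$ so that a simple symmetric walk stays nonnegative for $2K$ steps with probability at most $\delta/32$. Take $N$ from Lemma 8. By the intermediate value theorem, every small $\lambda$ equals $\Lambda(\zeta)$ for some $\zeta$ to which Lemma 8 applies. Lemmas 7 and 8 then give an equilibrium.

The defender gets at least what she would get from $z=0$. There an attack on target 1 pays her 0 and any other attack pays at least −32. The other attacks occur only if $Y$ stays nonnegative for $2K$ steps. Her utility is therefore at least $-\delta$. □

## 7. NEARLY SELF-CONSISTENT PRIORS

We return to arbitrary targets and schedules. Fix a distribution $f$ with full support on the defender's simplex, such as the Dirichlet prior of OPTS. In the *ε-perturbed game*, $\mathbf x$ is drawn from $f$ with probability $\varepsilon$ and is otherwise chosen by the defender. Definition 1 applies with the attacker's prior replaced by $(1-\varepsilon)\mu+\varepsilon f$, and the defender's utility is $\max F$. The case $\varepsilon=1$ gives the OPTS attacker, and $\varepsilon=0$ is the model above.

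The idea that a few nonstrategic types can restore commitment comes from the theory of reputation [6]. Here the attacker must find it worth paying to look for them, and we determine how common they need to be.

**LEMMA 10.** *For $\varepsilon,\lambda>0$, the perturbed game has an equilibrium.*

PROOF. Let $\hat{\mathbf x}$ be the empirical distribution of $t$ observations, let $\ell$ be their likelihood, and fix $\rho>0$. By Pinsker's inequality, $\ell(\mathbf x)\le e^{-2\rho^2t}\ell(\hat{\mathbf x})$ when $\|\mathbf x-\hat{\mathbf x}\|_\infty\ge\rho$. On the set $\{\mathbf x:\mathbf x\ge e^{-\rho^2}\hat{\mathbf x}\}$ we have $\ell(\mathbf x)\ge e^{-\rho^2t}\ell(\hat{\mathbf x})$. By full support and compactness, the $f$-mass of this set is bounded away from zero uniformly in $\hat{\mathbf x}$.

So the posterior concentrates at $\hat{\mathbf x}$ as $t\to\infty$, uniformly over histories and over $\mu$. After some fixed time, even perfect information is worth less than $\lambda$. We may thus restrict the attacker to mixtures of finitely many pure policies. A game with compact strategy spaces and continuous payoffs has a mixed equilibrium [7]. □

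Call the game *regular* if the target $i^*$ attacked in some SSE is the unique best response to some mixed strategy. Fix $\delta>0$. Mixing the SSE strategy with a little of that strategy and of the uniform strategy gives a fully mixed $\mathbf x^\circ$ at which $i^*$ is the unique best response and $d_{i^*}>U^{\rm SSE}-\delta/2$.

Let $Q(r)$ be the set of strategies within sup-norm distance $r$ of $\mathbf x^\circ$. Choose $r,\eta>0$ so that throughout $Q(2r)$,

$$\min_Ax_A\ge\eta,\qquad u_{i^*}-\max_{j\ne i^*}u_j\ge\eta,\qquad d_{i^*}\ge U^{\rm SSE}-\delta/2 .$$

Choose $s\in(0,r)$ with $1-2s/\eta\ge e^{-r^2}$, and an integer $t_0$ with $\sum_{t\ge t_0}2|\mathcal A|e^{-2s^2t}\le\frac12$. Put $t_1=\lceil\ln(1/\lambda)/(2r^2)\rceil$, which exceeds $t_0$ for small $\lambda$.

An attacker who is about to attack $j\ne i^*$ can run the following *check* on fresh observations. He attacks $j$ at the first time $t\in[t_0,t_1]$ at which their empirical distribution lies outside $Q(r)$. If there is no such time, he switches to $i^*$. Let $\Gamma_j(\mathbf x)$ be his expected gain from the check, net of its cost.

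**LEMMA 11.** *For all sufficiently small $\lambda$, we have $\Gamma_j\ge\eta/4$ on $Q(r-s)$ and $\Gamma_j\ge-(t_0+1+M)\lambda$ everywhere.*

PROOF. If $\mathbf x\in Q(r-s)$, Hoeffding's inequality and the choice of $t_0$ show that he switches with probability at least 1/2. So $\Gamma_j\ge\eta/2-\lambda t_1\ge\eta/4$.

If $\mathbf x\in Q(r+s)$, take $\mathbf x'\in Q(r-s)$ within distance $2s$ of it. Then $\mathbf x\ge e^{-r^2}\mathbf x'$ coordinatewise. Comparing likelihoods, he switches with probability at least $\frac12e^{-r^2t_1}\ge\frac12e^{-r^2}\sqrt\lambda$. A switch gains at least $\eta$, and $\lambda t_1=o(\sqrt\lambda)$. Hence $\Gamma_j\ge0$.

If $\mathbf x\notin Q(r+s)$, the check survives time $t\ge t_0$ with probability at most $e^{-2s^2t}$. Its expected length is thus at most $t_0+1$. Switching can hurt only if $\mathbf x\notin Q(2r)$. In that case it has probability at most $e^{-2r^2t_1}\le\lambda$ and costs at most $M$. □

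**THEOREM 12.** *Fix a security game and a full-support distribution $f$.*

*(a) If the game is regular, then for every $\delta>0$ there is $C$ such that, whenever $C\lambda\le\varepsilon\le1/2$, every equilibrium of the perturbed game gives the defender a utility within $\delta$ of $U^{\rm SSE}$.*

*(b) If $\varepsilon\le\lambda/M$, the perturbed game has an equilibrium without surveillance. As $\varepsilon\to0$, the utilities of such equilibria approach the set of Nash utilities.*

PROOF. (a) Taking $C$ large makes $\lambda$ small. The attacker could follow his equilibrium policy and run the check before every attack on a target other than $i^*$. This cannot be profitable, so Lemma 11 gives

$$\frac{\varepsilon\eta}4\int_{Q(r-s)}(1-p_{i^*})\,df\le(t_0+1+M)\lambda .$$

Hence some $\mathbf x\in Q(r-s)$ has $1-p_{i^*}(\mathbf x)=O(1/C)$. For large $C$, playing it gives the defender at least $U^{\rm SSE}-\delta$.

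For the upper bound, call $\max_iu_i(\mathbf x)-u_j(\mathbf x)$ the regret of attacking $j$. By best responding to $\lceil\lambda^{-2/3}\rceil$ observations, the attacker keeps expected regret plus cost at $O(\lambda^{1/3})$ for every $\mathbf x$. Since $\varepsilon\le1/2$, his expected equilibrium regret under $\mu$ is also $O(\lambda^{1/3})$. On the compact set $\{(\mathbf x,j):d_j(\mathbf x)\ge U^{\rm SSE}+\delta/2\}$, regret is bounded away from zero. This set therefore has probability $O(\lambda^{1/3})$, and the defender gets at most $U^{\rm SSE}+\delta$ for large $C$.

(b) Take a Nash equilibrium $(\mathbf x,\mathbf a)$ of the finite game in which the attacker's payoffs are changed to $(1-\varepsilon)u_j+\varepsilon\int u_j\,df$. Let $\mu$ be the point mass at $\mathbf x$. By best responding to $\mathbf x$ at once, the attacker comes within $\varepsilon M\le\lambda$ of his perfect-information utility. The attack distribution $\mathbf a$ does at least as well, so no surveillance is profitable. The last statement follows by passing to the limit in the best-response inequalities. □

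With two targets, the conclusion of Theorem 6 is also stable under this perturbation.

**COROLLARY 13.** *Fix $\lambda>0$ and a game with two targets and one resource. Along any sequence of equilibria with $\varepsilon\to0$, the probability of surveillance tends to zero and the defender's utility approaches the set of Nash utilities.*

PROOF. Any subsequence has a further subsequence along which $\mu$ converges weakly and the policy converges at every history. The tail bound of Lemma 2 does not depend on the prior, so $p$ and $\mathbb E_x\tau$ converge uniformly in $x$. The limit prior is therefore concentrated on maximizers of the limit $F$. The limit policy does at least as well as every finite-horizon policy, so it is optimal. Theorem 6 applies to this limit equilibrium. □

So in a regular two-target game where commitment has value, the limits $\lambda\to0$ and $\varepsilon\to0$ do not commute, whichever equilibria are selected.

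## 8. CONCLUSIONS

We studied costly surveillance by an attacker whose prior is correct. (1) With two targets and one resource he never observes, however cheap observation is. (2) In an explicit three-target game, he can observe in equilibrium and give the defender nearly her Stackelberg value. (3) In every regular game, exogenous uncertainty that is large relative to the cost of one observation forces that value in all equilibria.

The example in (2) relies on an exact tie between two targets that are always covered together. Which larger games without such ties admit self-consistent surveillance near the Stackelberg value remains open.
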